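# A short proof of global convergence for the iterative SVM algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative SVM algorithms of Liu, Qian, Dai and Zhang train the doubly regularized support vector machine (DrSVM) through a sequence of classical SVM problems. We give a short proof of their two convergence theorems for increasing penalty parameters. The idea is to shift both copies of the coefficient vector by the same amount, so that the Lagrange multiplier cancels. Optimality of limit points then follows by continuity. The argument uses no subgradients, no saddle point and no bound on the primal iterates. It also gives an explicit constant in the convergence rate and weakens one hypothesis.

**Keywords:** SVM; DrSVM; Method of multipliers; ADMM; Global convergence

## 1. Introduction

Consider binary classification from training pairs $(\mathbf x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i=1,\dots,n$. When $p$ is much larger than $n$, a useful classifier should also select features. The DrSVM of Wang et al. [1] does so by combining the hinge loss with the elastic net penalty. For $\lambda_1,\lambda_2>0$, put

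$$
f_1(\mathbf w,b)=\sum_{i=1}^n[1-y_i(\mathbf x_i^T\mathbf w+b)]_++\frac{\lambda_2}{2}\|\mathbf w\|_2^2,
\qquad f_2(\mathbf u)=\lambda_1\|\mathbf u\|_1,
$$

where $[t]_+=\max\{t,0\}$. With a second copy $\mathbf u$ of the coefficient vector, the model reads

$$
\min_{\mathbf w,b,\mathbf u}\ G(\mathbf w,b,\mathbf u):=f_1(\mathbf w,b)+f_2(\mathbf u)
\qquad\text{s.t.}\quad \mathbf w=\mathbf u. \tag{1}
$$

We denote its optimal value by $p^*$.

Ye et al. [2] trained DrSVM by the alternating direction method of multipliers (ADMM). Liu et al. [3] used the splitting (1), whose main subproblem has a dual with only $n$ variables, and obtained three algorithms. ISVM2 is ADMM with a fixed penalty. Its convergence theorem is quoted in [3] from Boyd et al. [4], and we do not revisit it. ISVM1 and ISVM3 let the penalty grow geometrically. Their convergence theorems, Theorems 1 and 3 of [3], are the two results proved in that paper.

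Increasing penalties had been analyzed for robust principal component analysis by Lin et al. [5]. They exploited the fact that a norm penalty keeps the multipliers bounded, and their Theorem 1 has the same form as Theorem 1 of [3]. Aybat and Iyengar [6] extended their analysis of the alternating method to a constrained model. However, the theorems on the alternating method in [5, Theorem 2] and [6] require the reciprocals of the penalties to have a divergent sum, which excludes ISVM3.

These analyses interpret the multipliers as subgradients and carry them through the estimates. Recently, Mei et al. [7] compared function values instead. For a fixed penalty, they add the minimality inequalities of the two ADMM subproblems at a limit point, where the two copies agree and the limiting multiplier cancels. The resulting inequality contains the penalty parameter, so it gives no information when that parameter tends to infinity.

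In this paper we perform the cancellation at each iterate, where the copies still differ, by giving them a common *displacement* rather than a common test point. The quadratic penalty can then be removed before the iteration limit is taken. What remains is one inequality, free of multipliers, from which both theorems follow.

Section 2 recalls the algorithms and states the results. Section 3 compares the argument with earlier ones, and Section 4 concludes. The proofs are in Appendix A.

## 2. Algorithms and convergence analysis

### 2.1. The algorithms

Write $\mathbf z_k=(\mathbf w_k,b_k,\mathbf u_k)$ for the $k$th iterate. Given a multiplier $\boldsymbol\mu_k$ and a penalty $\rho_k>0$, the augmented Lagrangian is

$$
L_k(\mathbf w,b,\mathbf u)=G(\mathbf w,b,\mathbf u)+\langle\boldsymbol\mu_k,\mathbf w-\mathbf u\rangle+\frac{\rho_k}{2}\|\mathbf w-\mathbf u\|_2^2 .
$$

The starting values are arbitrary. In [3], $\rho_k=\alpha^k\rho_0$ with $\alpha>1$.

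**Algorithm ISVM1.** Let $\mathbf z_{k+1}$ minimize $L_k$.

**Algorithm ISVM3.** Let $(\mathbf w_{k+1},b_{k+1})$ minimize $L_k(\cdot,\cdot,\mathbf u_k)$. Then let $\mathbf u_{k+1}$ minimize $L_k(\mathbf w_{k+1},b_{k+1},\cdot)$.

Both algorithms finish the step with

$$
\boldsymbol\mu_{k+1}=\boldsymbol\mu_k+\rho_k(\mathbf w_{k+1}-\mathbf u_{k+1}). \tag{2}
$$

As in the analysis of [3] (see Eqs. (8), (25) and (26) there), the minimizations are exact.

In either algorithm $\mathbf u_{k+1}$ minimizes $L_k(\mathbf w_{k+1},b_{k+1},\cdot)$, so it is given by soft thresholding:

$$
\rho_k\mathbf u_{k+1}=\mathbf q-\operatorname{clip}(\mathbf q),\qquad \mathbf q=\boldsymbol\mu_k+\rho_k\mathbf w_{k+1},
$$

where $\operatorname{clip}$ truncates each coordinate to $[-\lambda_1,\lambda_1]$. Thus (2) says that $\boldsymbol\mu_{k+1}=\operatorname{clip}(\mathbf q)$. This is the multiplier bound of [3,5], and it gives

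$$
\|\mathbf w_k-\mathbf u_k\|_1=\frac{\|\boldsymbol\mu_k-\boldsymbol\mu_{k-1}\|_1}{\rho_{k-1}}\le\frac{2p\lambda_1}{\rho_{k-1}}\qquad(k\ge2). \tag{3}
$$

### 2.2. Convergence analysis

A limit point means the limit of any convergent subsequence. Our first statement is Theorem 1 of [3], with an explicit bound in place of $O(1/\rho_{k-1})$.

**Theorem 1.** *Run ISVM1 with $\rho_k\to\infty$. Then every limit point of $(\mathbf z_k)$ solves (1), and*

$$
\bigl|f_1(\mathbf w_k,b_k)+\lambda_1\|\mathbf u_k\|_1-p^*\bigr|\le\frac{2p\lambda_1^2}{\rho_{k-1}}\qquad(k\ge2).
$$

The second is Theorem 3 of [3], with its hypothesis $\sum_k1/\rho_k<\infty$ weakened to $\rho_k\to\infty$.

**Theorem 2.** *Run ISVM3 with $\rho_k\to\infty$, and suppose that $\rho_k(\mathbf u_{k+1}-\mathbf u_k)\to\mathbf 0$. Then every limit point of $(\mathbf z_k)$ solves (1).*

The feasible set of (1) is the linear subspace

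$$
V=\{(\mathbf d,e,\mathbf d):\mathbf d\in\mathbb R^p,\ e\in\mathbb R\}.
$$

Both theorems rest on the following bound on what can be gained by moving an iterate parallel to $V$.

**Lemma 1.** *Let $\mathbf s_k=\mathbf 0$ for ISVM1 and $\mathbf s_k=\rho_k(\mathbf u_{k+1}-\mathbf u_k)$ for ISVM3. For all $k\ge0$ and $\mathbf h=(\mathbf d,e,\mathbf d)\in V$,*

$$
G(\mathbf z_{k+1})\le G(\mathbf z_{k+1}+\mathbf h)+\langle\mathbf s_k,\mathbf d\rangle. \tag{4}
$$

The statements in [3] take the limit point as given. For completeness we also record its existence, which is not used in proving the theorems.

**Proposition 1.** *Suppose that both labels occur in the data. In Theorem 1, $(\mathbf z_k)$ is bounded. In Theorem 2, if $\sum_k1/\rho_k<\infty$, then $\mathbf w_k$ and $\mathbf u_k$ converge and $b_k$ is bounded. If in addition each subproblem determines its intercept uniquely, then $b_k$ converges too.*

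## 3. Comparison with earlier proofs

### 3.1. The original proofs

For ISVM1, the proof in [3] derives three subgradient inclusions and uses $\lambda_2>0$ to bound the iterates. It then estimates the hinge and ridge terms separately. For ISVM3, it derives three more inclusions, introduces an auxiliary multiplier, and compares the iterates with those of ISVM1. Its last step uses the rate for ISVM1 and the boundedness of five sequences.

None of these steps is needed here. The proofs of our two theorems use nothing about $f_1$ except that it is finite, nonnegative and convex, and hence continuous. They therefore also cover $\lambda_2=0$ and other convex losses.

### 3.2. The standard ADMM arguments

The shortest alternatives known to us combine (3) with the ADMM optimality conditions [4, Section 3.3]. One applies the subdifferential sum rule to each subproblem and substitutes (2) to obtain

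$$
(-\boldsymbol\mu_{k+1}-\mathbf s_k,\,0)\in\partial f_1(\mathbf w_{k+1},b_{k+1}),\qquad
\boldsymbol\mu_{k+1}\in\partial f_2(\mathbf u_{k+1}).
$$

One can then extract a convergent subsequence of multipliers, use the closedness of both subdifferential graphs, and invoke the sufficiency of the Karush–Kuhn–Tucker conditions. Alternatively, one can compare with a solution $(\mathbf w^*,b^*,\mathbf w^*)$ to derive the residual bound of [4, Appendix A],

$$
G(\mathbf z_{k+1})-p^*\le-\langle\boldsymbol\mu_{k+1},\mathbf w_{k+1}-\mathbf u_{k+1}\rangle+\langle\mathbf s_k,\mathbf w^*-\mathbf w_{k+1}\rangle,
$$

and estimate its two terms.

Lemma 1 could also be deduced from these inclusions. The saving is that it can be proved without them, directly from the definitions of a minimizer and of convexity. Its proof does not even use the update (2). Its single error term pairs $\mathbf s_k$ with a fixed vector, so no further estimate or compactness argument is needed in the limit.

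The individual devices have precedents. The ISVM1 case of Lemma 1 is Everett's observation [8] that a Lagrangian minimizer is optimal among all points with the same constraint value. Removing a quadratic term by shrinking the displacement is the classical way to derive a variational inequality [9, Chapter II]. The addition of two minimality inequalities appears in [7], and the triangle-inequality lower bound in Theorem 1 follows [5]. Our contribution is to combine them through a common displacement at each iterate.

## 4. Conclusion

We have reduced the convergence theorems for ISVM1 and ISVM3 to two elementary facts. By (3), every limit point lies in the feasible subspace. By (4), no move within that subspace improves it. As in [3], the condition $\rho_k(\mathbf u_{k+1}-\mathbf u_k)\to\mathbf 0$ for ISVM3 is a hypothesis, and we do not claim that it holds on every run.

## Appendix A

### A.1. Proof of Lemma 1

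Write $\mathbf z=(\mathbf w,b,\mathbf u)$ for $\mathbf z_{k+1}$.

For ISVM1 we have $L_k(\mathbf z)\le L_k(\mathbf z+\mathbf h)$. The shift leaves $\mathbf w-\mathbf u$ unchanged, so this is (4).

For ISVM3, compare $(\mathbf w,b)$ with $(\mathbf w+\mathbf d,b+e)$ in the first subproblem, and $\mathbf u$ with $\mathbf u+\mathbf d$ in the second:

$$
\begin{aligned}
0&\le f_1(\mathbf w+\mathbf d,b+e)-f_1(\mathbf w,b)+\langle\boldsymbol\mu_k+\rho_k(\mathbf w-\mathbf u_k),\mathbf d\rangle+\tfrac{\rho_k}{2}\|\mathbf d\|_2^2,\\
0&\le f_2(\mathbf u+\mathbf d)-f_2(\mathbf u)-\langle\boldsymbol\mu_k+\rho_k(\mathbf w-\mathbf u),\mathbf d\rangle+\tfrac{\rho_k}{2}\|\mathbf d\|_2^2 .
\end{aligned}
$$

The multiplier cancels in the sum:

$$
0\le G(\mathbf z+\mathbf h)-G(\mathbf z)+\langle\mathbf s_k,\mathbf d\rangle+\rho_k\|\mathbf d\|_2^2 .
$$

Apply this to $t\mathbf h$ with $0<t\le1$. By convexity, $G(\mathbf z+t\mathbf h)-G(\mathbf z)\le t\,[G(\mathbf z+\mathbf h)-G(\mathbf z)]$. Dividing by $t$ and letting $t\downarrow0$ gives (4). ∎

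### A.2. Proof of Theorems 1 and 2

In both theorems $\mathbf s_k\to\mathbf 0$. Let $\mathbf z_\infty$ be a limit point. By (3), $\mathbf z_\infty\in V$. Fix $\mathbf h\in V$ and pass to the limit in (4) along a subsequence with $\mathbf z_{k+1}\to\mathbf z_\infty$. Since $G$ is continuous,

$$
G(\mathbf z_\infty)\le G(\mathbf z_\infty+\mathbf h).
$$

As $\mathbf z_\infty+V=V$, the point $\mathbf z_\infty$ solves (1).

For the rate in Theorem 1, let $k\ge2$ and $\mathbf r=\mathbf w_k-\mathbf u_k$. By Lemma 1, $\mathbf z_k$ minimizes $G$ on $\mathbf z_k+V$. Hence

$$
G(\mathbf z_k)=\inf_{\mathbf w,b}\{f_1(\mathbf w,b)+\lambda_1\|\mathbf w-\mathbf r\|_1\},
\qquad
p^*=\inf_{\mathbf w,b}\{f_1(\mathbf w,b)+\lambda_1\|\mathbf w\|_1\}.
$$

The two functions in braces differ everywhere by at most $\lambda_1\|\mathbf r\|_1$, and therefore so do their infima. Now apply (3). ∎

### A.3. Proof of Proposition 1

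In Theorem 1, the values $G(\mathbf z_k)\ge\frac{\lambda_2}{2}\|\mathbf w_k\|_2^2$ are bounded. So $\mathbf w_k$ is bounded, and by (3) so is $\mathbf u_k$.

In Theorem 2, $\sum_k\|\mathbf u_{k+1}-\mathbf u_k\|_2=\sum_k\|\mathbf s_k\|_2/\rho_k<\infty$. So $\mathbf u_k$ converges, and by (3) so does $\mathbf w_k$.

In both algorithms $b_k$ minimizes $f_1(\mathbf w_k,\cdot)$ for $k\ge1$. Let $m$ be the number of positive labels, so that $0<m<n$. The slope of this piecewise linear function starts at $-m$ and rises by one at each of the $n$ points $y_i-\mathbf x_i^T\mathbf w_k$, counted with multiplicity. Its minimizers therefore form the interval between the $m$th and $(m+1)$th smallest of these points. Both endpoints are continuous functions of $\mathbf w_k$. Hence $b_k$ is bounded, and it converges if $\mathbf w_k$ converges and the interval is always a single point. ∎

**Remark.** The intercept formula in [3] averages over the indices $i$ whose SVM dual variable lies strictly between $0$ and $1$. For such an index, complementary slackness forces every optimal intercept to equal $y_i-\mathbf x_i^T\mathbf w_k$. So the uniqueness condition in Proposition 1 holds whenever that formula is defined.
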